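\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hd}[1]{\medskip\textbf{#1}}

\begin{document}
\title{The optimal order of overlapping spacings in testing goodness of fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We determine the best order $m$ for the test of uniformity based on the logarithms of circular overlapping $m$-spacings, in the range $m\to\infty$, $m=o(n)$. The criterion is the loss in the logarithm of the $p$-value relative to the Neyman--Pearson test. For a fixed positive density that is smooth on the circle and lies outside an extremal family, the optimal order is an explicit multiple of $n^{2/3}$. For a piecewise smooth positive density with a jump it is an explicit multiple of $n^{1/2}$. Over Sobolev classes of periodic alternatives separated from uniformity, the worst-case loss of the tuned test is asymptotically within $4\%$ of a lower bound valid for all tests. Against fixed smooth periodic alternatives, disjoint spacings and the other power divergence statistics have losses of larger order.

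\medskip
{\footnotesize\noindent\textbf{Keywords:} overlapping spacings, Moran statistic, large deviations, Bahadur deficiency, choice of order, minimax test.}

\section{Introduction}

Let $X_1\le\dots\le X_{n-1}$ be an ordered sample from a density $f$ on $[0,1]$. We test $H_0:f=1$. Put $X_0=0$ and $X_{k+n}=1+X_k$, and let $D_{k,m}=X_{k+m}-X_k$ be the spacings of order $m$. With $N=n/m$, the Moran statistics based on overlapping and on disjoint spacings are
\[
M_{n,m}=-\sum_{k=0}^{n-1}\log(ND_{k,m}),\qquad M^*_{n,m}=-m\sum_{j=0}^{N-1}\log(ND_{jm,m}).\tag{1.1}
\]
We require $N$ to be an integer only when disjoint spacings are used. Large values are significant. Up to the treatment of the end points, $M_{n,m}$ is the statistic of Cressie (1976) and is equivalent to the entropy estimator of Vasicek (1976). Replacing $-\log x$ by $\psi_d(x)=(x^{d+1}-1)/(d(d+1))$, $d>-1$, with $\psi_0(x)=x\log x$, gives the other power divergence statistics.

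To apply any of these tests one has to choose $m$. Jammalamadaka, Zhou and Tiwari (1989) call this a central question, and Singh and Misra (2021) raise it again. Pitman efficiency increases with $m$ (Del Pino (1979), Cressie (1979)), and a growing order detects alternatives at distance $(nm)^{-1/4}$ (Hall (1986)). Mirakhmedov (2025), whose paper is our starting point, shows that an order of faster growth always wins the Pitman comparison. He also shows that, as $m\to\infty$, the power divergence statistics become equally efficient and overlapping gains the factor $3/2$. Thus the Pitman approach selects neither an order nor a statistic.

That paper also points out that the finer theory available for disjoint spacings is missing for overlapping ones. The closest result is that of Zhou and Jammalamadaka (1989). They computed Bahadur slopes for a fixed number of disjoint spacings, found the logarithm to be optimal, and extended some of this to a growing number of spacings. Mirakhmedov (2006) obtained Cram\'er type theorems for simple spacings. A slope cannot select $m$ either, because the order affects only the next term of the logarithm of the $p$-value. For parametric likelihood ratio tests this term was studied by Kallenberg (1981) under the name of Bahadur deficiency.

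We compute this term for $M_{n,m}$ when $m\to\infty$ and $m=o(n)$. Against a fixed positive density that is smooth on the circle, the test falls behind the Neyman--Pearson test by
\[
\kappa\,\frac nm+\Delta(f)\,\frac{m^2}{24n},\qquad \kappa\approx0.776,
\]
up to smaller terms, where $\Delta(f)\ge0$ measures the roughness of $f$. This gives the optimal order whenever $\Delta(f)>0$. We also treat densities with jumps, and smooth alternatives at a distance $\delta_n\to0$ when $m\delta_n^2\to\infty$. We then compare the tuned test with other spacings tests and with all tests.

The proofs rest on a property created by overlapping. Under $H_0$ the mean of $\exp(M^*_{n,m})$ is infinite, whereas that of $\exp(M_{n,m})$ is finite, and we can find its logarithm to first order.

Throughout, $P_0,E_0$ refer to $H_0$ and $P_f$ to the alternative. Limits are taken as $n\to\infty$. The circle is $\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2$. The symbol $\av$ denotes an arithmetic mean. Positive constants $c,C$ may change from line to line.

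\section{Results}

A \emph{$p$-value} is a statistic $p\in[0,1]$ with $P_0(p\le s)\le s$ for all $s\in[0,1]$. Its \emph{loss} at the alternative $f$ is
\[
\cL(p)=\Lambda_n+\log p,\qquad \Lambda_n=\sum_{k=1}^{n-1}\log f(X_k).\tag{2.1}
\]
The Neyman--Pearson test has $\cL\le0$ by Markov's inequality. Conversely, for every $p$-value and $T,t\ge0$,
\[
P_f\{\Lambda_n\le T,\ \cL(p)\le-t\}\le E_0\min(e^T,e^{-t}/p)\le e^{-t}(1+T+t).\tag{2.2}
\]
So, up to a logarithmic term, $\cL(p)$ is the logarithm of the ratio of $p$ to the $p$-value of the best test that knows $f$. We write $\cL_{n,m}$ and $\cL^*_{n,m}$ for the losses of the exact $p$-values of the statistics (1.1).

Let $F$ be the distribution function of $f$, and regard $\varphi_f(u)=-\log f(F^{-1}(u))$ as a function on $\mathbb T$. Call $f$ \emph{regular} if it is positive and absolutely continuous on $[0,1]$, $f(0)=f(1)$ and $f'\in L^2$. Put
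\[
\cK(\varphi)=\log\int e^{\varphi}-\int\varphi,\qquad K(f)=\int f\log f=\cK(\varphi_f),
\]
and, for regular $f$, put $I(f)=\int f'^2/f^3=\|\varphi_f'\|^2$. Define
\[
J(s)=\inf\{\|\varphi'\|^2:\ \cK(\varphi)\ge s\},\qquad \Delta(f)=I(f)-J(K(f))\ge0,\tag{2.3}
\]
where $\varphi$ runs over the absolutely continuous functions on $\mathbb T$. Thus $\Delta(f)$ is the excess of the roughness of $f$ over the least roughness possible at its Kullback--Leibler distance. The function $J$ is nondecreasing, and
\[
J(ts)\le t^2J(s)\quad(t\ge1),\qquad J(s)\sim8\pi^2s\quad(s\to0).\tag{2.4}
\]
The first relation holds because convexity gives $\cK(t\varphi)\ge t\cK(\varphi)$. The second follows from Wirtinger's inequality. Finally, set
\[
s_j=\frac1\pi\int_{\mathbb R}\Big(\frac{\sin x}{x}\Big)^{2j}dx,\qquad
\kappa=\sum_{j\ge2}\frac{s_j}{2j}=-\frac12-\frac1{2\pi}\int_{\mathbb R}\log\Big(1-\frac{\sin^2x}{x^2}\Big)dx .
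\]

\hd{2.1. The loss and the optimal order.}

\hd{Theorem 2.1.} \emph{Let $m=o(n)$, $x=O(n)$ and $x/N\to\infty$. Then}
\[
\log P_0\{M_{n,m}\ge x\}=-x+\Big(\kappa+\frac12\Big)\frac nm-\frac{m^2}{24n}\,J\Big(\frac xn\Big)+o\Big(\frac nm+\frac{m^2x}{n^2}\Big).
\]

\hd{Theorem 2.2.} \emph{Let $m\to\infty$ and $m=o(n)$.}

1. \emph{Let $f=f_n$ be regular, with $K(f)=O(1)$, $I(f)=O(K(f))$ and $mK(f)\to\infty$. Then under $P_f$}
\[
\cL_{n,m}\le\kappa\frac nm+\Delta(f)\frac{m^2}{24n}+o_P\Big(\frac nm+K(f)\frac{m^2}{n}\Big).\tag{2.5}
\]
\emph{Equality holds if the functions $\varphi_f'/\|\varphi_f'\|$ stay in a compact subset of $L^2$, in particular if $f$ is fixed.}

2. \emph{Let $f$ be fixed, piecewise $C^1$ and bounded away from zero. Suppose that $\log f$ has jumps $\rho_1,\dots,\rho_r\ne0$ on the circle, $r\ge1$; a difference between $f(0)$ and $f(1)$ counts as a jump. Then under $P_f$}
\[
\cL_{n,m}=(1+o_P(1))\Big(\kappa\frac nm+\gamma(f)m\Big),\qquad\gamma(f)=\sum_{i=1}^r\Big(\frac{\rho_i}2\coth\frac{\rho_i}2-1\Big).
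\]

Part 1, with equality, applies to the contamination alternatives
\[
f=1+\delta_nl,\qquad l\in C^1(\mathbb T),\quad \int l=0,\quad\delta_n\to0,\quad n\delta_n^2\to\infty,\tag{2.6}
\]
when $l\neq 0$ and $m\delta_n^2\to\infty$, because $\varphi_f'/\delta_n\to-l'$ uniformly. By (2.4), here $\Delta(f)=\delta_n^2(\|l'\|^2-4\pi^2\|l\|^2+o(1))$. Minimizing over $m$ gives the following.

\hd{Corollary 2.1.} \emph{Consider the orders with $m=o(n)$ and $mK(f)\to\infty$. In each case below the loss is asymptotically smallest if and only if $m\sim m_{\rm opt}$.}

1. \emph{If $f$ is fixed and regular with $\Delta(f)>0$, or is of the form (2.6) with $\|l'\|>2\pi\|l\|$, then}
\[
m_{\rm opt}=\Big(\frac{12\kappa\,n^2}{\Delta(f)}\Big)^{1/3},\tag{2.7}
\]
\emph{and the smallest loss is $(c_1+o_P(1))(n\Delta(f))^{1/3}$, where $c_1=(9\kappa^2/32)^{1/3}$.}

2. \emph{If $f$ is as in part 2 of Theorem 2.2, then $m_{\rm opt}=(\kappa n/\gamma(f))^{1/2}$, and the smallest loss is $(2+o_P(1))(\kappa\gamma(f)n)^{1/2}$.}

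\hd{Remark 2.1.} The densities with $\Delta(f)=0$ are the minimizers in (2.3), and they solve $\varphi''=\lambda(1-e^{\varphi})$ for a constant $\lambda$. In (2.6) only the first harmonics $l(x)=a\cos(2\pi x+b)$ are excluded. At distance $\delta_n$ the Pitman theory concerns orders $m\asymp(n\delta_n^4)^{-1}$. These lie far below $m_{\rm opt}\asymp(n/\delta_n)^{2/3}$, which explains why that theory always favours a larger order.

\hd{2.2. Comparison with all tests.} Fix $K_0>0$ and $I_0>J(K_0)$, and put $\Delta_0=I_0-J(K_0)$. Let $\mathcal F$ be the class of regular densities with $K(f)\ge K_0$ and $I(f)\le I_0$.

\hd{Theorem 2.3.} \emph{Let $\varepsilon>0$ and $c_0=(3/(2\pi^2))^{1/3}$.}

1. \emph{If $m\sim(12\kappa n^2/\Delta_0)^{1/3}$, then}
\[
\sup_{f\in\mathcal F}P_f\{\cL_{n,m}>(c_1+\varepsilon)(n\Delta_0)^{1/3}\}\to0 .
\]

2. \emph{For any $p$-values $p_n$, based on spacings or not,}
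\[
\sup_{f\in\mathcal F}P_f\{\cL(p_n)>(c_0-\varepsilon)(n\Delta_0)^{1/3}\}\to1 .
\]
\emph{The constants satisfy $c_1/c_0<1.04$.}

\hd{2.3. Disjoint spacings and power divergence statistics.}

\hd{Theorem 2.4.} \emph{Let $f\ne1$ be a fixed positive density in $C^1(\mathbb T)$, and let $m\to\infty$, $m=o(n)$. Under $P_f$ the following hold.}

1. \emph{For disjoint spacings,}
\[
\cL^*_{n,m}\ge(1-o_P(1))\Big(\frac{n\log m}{2m}+I(f)\frac{m^2}{24n}\Big)\ge(1-o_P(1))\Big(\frac{I(f)\,n\log^2n}{32}\Big)^{1/3}.
\]

2. \emph{For fixed $d>-1$, the test based on $\psi_d$, with overlapping or disjoint spacings, has loss at least $cn$ with probability tending to one, where $c=c(f,d)>0$.}

\medskip
For these alternatives and orders, the overlapping Moran test is therefore the only member of the family that attains a loss of order $n^{1/3}$. Overlapping reduces the loss by a factor of order at least $(\log n)^{2/3}$, whereas in Pitman efficiency it gains $3/2$.

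\hd{Remark 2.2.} Periodicity matters in this comparison: if $f(0)\ne f(1)$, the circular statistic falls under part 2 of Theorem 2.2. We do not treat bounded $m$, orders proportional to $n$, or orders chosen from the data.

\section{Proofs of Theorems}

In this section $m\to\infty$ and $N\to\infty$. Under $H_0$ the simple spacings are distributed as $Y_k/\sum_jY_j$, where $Y_0,\dots,Y_{n-1}$ are independent standard exponentials. Indices are taken modulo $n$. Write $\bar Y_A$ for the mean over an index set $A$, and $\bar Y$ for the overall mean. Put $W_k=\{k,\dots,k+m-1\}$, $Z_k=m\bar Y_{W_k}$ and $H(y)=y-1-\log y$. Then $M_{n,m}$ is distributed as
\[
V=V(Y)=\sum_k\log\frac{\bar Y}{\bar Y_{W_k}}=\sum_kH(\bar Y_{W_k})-nH(\bar Y)=n\cK(z)\ge0,\tag{3.1}
\]
where $z=\log Z_k$ on $[k/n,(k+1)/n)$. We measure irregularity inside the windows $W_k$ by
\[
e_k^2=\frac1m\sum_{a=1}^{m-1}\Big(\frac{Y_k+\dots+Y_{k+a-1}}{Z_k}-\frac am\Big)^2,\qquad \cE=\sum_ke_k^2 .
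\]

For a partition of an index set $B$ into cells $A_1,\dots,A_r$ of sizes $a_1,\dots,a_r$, put
\[
Q=\sum_ia_i\log(\bar Y_B/\bar Y_{A_i})=\sum_ia_iH(\bar Y_{A_i}/\bar Y_B),\qquad \zeta_i=\log(\bar Y_{A_{i+1}}/\bar Y_{A_i}).
\]
The shares $x_i$ of the cells in the total have a Dirichlet law and are independent of the proportions inside the cells. Since $dx_1\cdots dx_{r-1}=x_1\cdots x_r\,d\zeta$, the vector $(\zeta_1,\dots,\zeta_{r-1})$ has density
\[
e^{-Q}\,\frac{\omega(a_1)\cdots\omega(a_r)}{\omega(a_1+\dots+a_r)},\qquad\omega(a)=\frac{a^ae^{-a}}{\Gamma(a)} .\tag{3.2}
\]
This formula is valid for real Dirichlet parameters, and $\omega(a)\asymp\sqrt a$ for $a\ge1/4$. For two cells $A,A'$ of sizes $a,b$ we denote $Q$ by $g(A,A')$. It equals
\[
g_{a,b}(\zeta)=(a+b)\log\frac{a+be^\zeta}{a+b}-b\zeta\ge0 .
\]
Merging two cells of any partition decreases $Q$ by $g(A,A')$. As $sg_{a,b}=g_{sa,sb}$, formula (3.2) gives
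\[
\int_{\mathbb R}e^{-sg_{a,b}(\zeta)}d\zeta\le C\Big(\frac{a+b}{ab}\Big)^{1/2},\qquad a,b\ge1,\quad\tfrac14\le s\le1.\tag{3.3}
\]

A \emph{block} is an interval $B$ of at least $2m$ indices, regarded as a segment and not as a circle. Set
\[
V_B=\sum_W\frac{|W|}m\log\frac{\bar Y_B}{\bar Y_W},\qquad \cE_B=\sum_{W_k\subset B}e_k^2,
\]
where $W$ runs over the nonempty intersections of $B$ with intervals of $m$ integers. Cut the circle into blocks $B_1,\dots,B_r$, and let $Q$ refer to this partition. Splitting each window that crosses a cut gives
\[
V=Q+\sum_{i=1}^rV_{B_i}-\sum_{i=1}^rG_i,\qquad G_i=\frac1m\sum_{a=1}^{m-1}g(A_{i,a},A'_{i,a}).\tag{3.4}
\]
Here $A_{i,a}$ consists of the last $a$ indices of $B_i$, and $A'_{i,a}$ of the first $m-a$ indices of the next block.

\hd{Assertion 3.1.} \emph{For every block, $E\exp(V_B+\cE_B)\le e^{C|B|/m}$. Moreover, $E\exp(V+\cE/2)\le e^{CN}$.}

\hd{Proof.} We average over disjoint partitions, as in Hoeffding (1963), but use two partitions at a time. Let $Q_\alpha$ correspond to cutting $B$ at the places congruent to $\alpha$ modulo $m$, so that $V_B=\av_\alpha Q_\alpha$. For residues $\alpha\ne\alpha'$, let $Q_{\alpha\alpha'}$ correspond to both sets of cuts, with cells $A_1,\dots,A_r$. Put $G_{\alpha\alpha'}=\sum_{i<r}g(A_i,A_{i+1})$. The two kinds of cuts alternate, so
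\[
\tfrac12(Q_\alpha+Q_{\alpha'})=Q_{\alpha\alpha'}-\tfrac12G_{\alpha\alpha'}.\tag{3.5}
\]
If $W_k$ is split after $a$ indices, Pinsker's inequality shows that $g$ is at least $2m$ times the $a$th square in the definition of $e_k^2$. Each split of each $W_k\subset B$ occurs for two ordered pairs $(\alpha,\alpha')$. Hence $\av G_{\alpha\alpha'}\ge4\cE_B$, and
\[
V_B+\cE_B\le\av_{\alpha\ne\alpha'}\big(Q_{\alpha\alpha'}-\tfrac14G_{\alpha\alpha'}\big).
\]
By (3.2), (3.3) and $a_i+a_{i+1}\le m\le|B|$,
\[
E\exp\big(Q_{\alpha\alpha'}-\tfrac14G_{\alpha\alpha'}\big)\le\frac{C^r}{\sqrt{|B|}}\prod_{i\le r}\sqrt{a_i}\prod_{i<r}\sqrt{\frac m{a_ia_{i+1}}}\le C^r\prod_{1<i<r}\sqrt{\frac m{a_i}} .\tag{3.6}
\]
Here $r\le C|B|/m$, and the interior cells have size $a$ or $m-a$, where $a\equiv\alpha'-\alpha$. The mean of $\log(m/a)$ over $1\le a<m$ is bounded, so H\"older's inequality proves the first claim.

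If the circle is cut at one place, (3.4) gives $V\le V_B$. Let $B,B'$ be obtained from two opposite places. Then $\cE\le\cE_B+\cE_{B'}$, and the Cauchy--Schwarz inequality proves the second claim. \qed

\medskip
Let $\nu=e^VP_0$. It is a finite measure on the vectors $Y$ taken up to a positive factor.

\hd{Assertion 3.2.} (a) \emph{The total mass of $\nu$ is at most $\exp\{(\kappa+\frac12+o(1))N\}$.}

(b) \emph{For each $\varepsilon>0$ there is $C_1$ such that, for large $n$,}
\[
\nu\{V\le C_1N,\ \cE\le C_1N\}\ge\exp\{(\kappa+\tfrac12-\varepsilon)N\}.
\]

\hd{Proof.} Fix an integer $\ell\ge2$. Cut the circle into $r=\lfloor N/\ell\rfloor$ blocks of length $\ell m$, except that the last has length between $\ell m$ and $2\ell m$.

(a) Condition on the proportions inside the blocks. Then $G_i$ in (3.4) is a mean of translates of the functions $(1-1/m)g_{a,m-a}(\zeta_i)$. H\"older's inequality and (3.3) give $\int e^{-G_i}d\zeta_i\le C/\sqrt m$. Dropping $G_r$ and using (3.2), we obtain
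\[
Ee^V\le(C\sqrt\ell)^r\prod_{i=1}^rEe^{V_{B_i}} .\tag{3.7}
\]
The factor of the last block is bounded by Assertion 3.1.

Let $|B|=\ell m$. We first show that $e^{V_B}$ is uniformly integrable as $m\to\infty$. Take $\alpha'=\alpha+\lfloor m/2\rfloor$. By (3.5) and convexity, $e^{V_B}\le\av_\alpha\exp(Q_{\alpha\alpha'}-G_{\alpha\alpha'}/2)$. By (3.6), the event $G_{\alpha\alpha'}>t$ contributes at most $C_\ell e^{-t/4}$ to the expectation of each term. On its complement, the mean of each interior cell agrees up to a factor $1+O_t(m^{-1/2})$ with the mean of its union with either neighbour. Merge the two end cells with their neighbours, which decreases $Q_{\alpha\alpha'}$ by at most $t$. All cell means now agree up to a factor $1+O_{\ell,t}(m^{-1/2})$. So $Q_{\alpha\alpha'}=O_{\ell,t}(1)$ on this complement, and uniform integrability follows.

Put $w_t=[t,t+1]\cap[0,\ell]$. Let $\cT$ be the operator on $L^2[0,\ell]$ with kernel
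\[
\cT(x,y)=\int_{-1}^{\ell}\frac{\mathbf 1\{x,y\in w_t\}}{|w_t|}\,dt\ \ge\ (1-|x-y|)_+ .
\]
It is positive semidefinite, $\cT1=1$ and $\tr\cT=\ell+1$. Denote its eigenvalues by $1=\lambda_0\ge\lambda_1\ge\dots$. We have
\[
V_B=\sum_W\frac{|W|}mH(\bar Y_W)-|B|H(\bar Y_B).
\]
The sets with $|W|\le\eta m$ contribute $O(\eta)$ in expectation, and Donsker's theorem applies to the others. Hence $V_B$ converges in law to $\frac12\sum_{i\ge1}\lambda_i\xi_i^2$, with independent standard normal $\xi_i$. The term $|B|H(\bar Y_B)$ has removed $\lambda_0$. Therefore
\[
\log Ee^{V_B}\to\sum_{j\ge1}\frac{\tr\cT^j-1}{2j}.\tag{3.8}
\]

At distance more than $j+1$ from the ends, the diagonal of the kernel of $\cT^j$ is the $j$-fold convolution of $(1-|x|)_+$ at zero, which equals $s_j$. The remaining part of the trace is $O(j)$, because $0\le\cT^j\le\cT$. Thus $\ell^{-1}\tr\cT^j\to s_j$ as $\ell\to\infty$. To dominate the series, note that
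\[
\langle h-\cT h,h\rangle\ge\frac14\iint_{|x-y|\le1/2}(h(x)-h(y))^2dx\,dy.
\]
Suppose that $h$ has mean zero on each of $i\le\ell$ equal subintervals of $[0,\ell]$. Divide these into equal pieces of length between $1/8$ and $1/4$. The double integral controls the variance of $h$ on each piece and the differences of its means on adjacent pieces. By the discrete Poincar\'e inequality it is at least $c(i/\ell)^2\|h\|^2$. The min-max principle gives $\lambda_i\le1-c(i/\ell)^2$ for $1\le i\le\ell$, whence
\[
\tr\cT^j-1\le\sum_{i\ge1}e^{-cji^2/\ell^2}+\ell(1-c)^{j-1}\le C\ell/\sqrt j .
\]
By dominated convergence and $s_1=1$, the limit in (3.8) is $\ell(\kappa+\frac12+o(1))$ as $\ell\to\infty$. Letting $n\to\infty$ and then $\ell\to\infty$ in (3.7) proves (a).

(b) Fix $0<\theta<1$. The variables $V$ and $\bar Y$ are independent, and $Ee^{\theta nH(\bar Y)}=\omega(n)/\omega((1-\theta)n)$ is bounded. Using (3.1) and dropping the windows that cross cuts, we get
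\[
Ee^{\theta V}\ge c_\theta\prod_{i<r}E\exp\Big(\theta\sum_{W_k\subset B_i}H(\bar Y_{W_k})\Big).
\]
Let $\cT_0$ be defined as $\cT$, with $t$ restricted to $[0,\ell-1]$. By Donsker's theorem and Fatou's lemma, the logarithm of each factor has lower limit at least $\sum_j\theta^j\tr\cT_0^j/(2j)$. As above, $\tr\cT_0^j\ge(\ell-2j-2)_+s_j$. Taking $\theta$ close to one and then $\ell$ large gives $Ee^{\theta V}\ge\exp\{(\kappa+\frac12-\frac\varepsilon2)N\}$ for large $n$. By Assertion 3.1, the events $V>C_1N$ and $\cE>C_1N$ contribute at most $e^{CN}(e^{-(1-\theta)C_1N}+e^{-C_1N/2})$ to this expectation. This is negligible for large $C_1$. Since $e^V\ge e^{\theta V}$, (b) follows. \qed

\medskip
The term containing $J$ is obtained by a shift of Cameron--Martin type. Put $Y^\varphi_k=Y_ke^{\varphi(k/n)}$ and $R(Y)=\sum_k\log(\bar Y_{W_k}/Y_k)$. By (3.2) with cells of size one, $\nu$ has density proportional to $e^{-R}$ in the coordinates $\log(Y_{k+1}/Y_k)$. In these coordinates $Y\mapsto Y^\varphi$ is a translation. So, for every scale invariant event $\Omega$,
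\[
\nu(\Omega)=\int\mathbf 1\{Y^\varphi\in\Omega\}\,e^{R(Y)-R(Y^\varphi)}\,d\nu(Y).\tag{3.9}
\]
For $0\le a<m$ let $\pi_{k,a}=Y_{k+a}/Z_k$ and $\tau_a=(a-\frac{m-1}2)/m$. Summation by parts gives, for any numbers $x_a$,
\[
\Big|\sum_a\Big(\pi_{k,a}-\frac1m\Big)x_a\Big|\le m\,e_k\max_a|x_a-x_{a-1}|.\tag{3.10}
\]
In particular, $b_k=\sum_a\pi_{k,a}\tau_a$ satisfies $|b_k|\le e_k$. Let $\beta=12Nb_k$ on $[k/n,(k+1)/n)$. Let $u=u_Y$ be the function on $\mathbb T$ with $\int u=0$ and $u'=\beta-\int\beta$. Then
\[
\|u'\|^2\le\|\beta\|^2\le144N^2\cE/n.\tag{3.11}
\]
We shall also use two elementary relations for uniformly bounded functions:
\[
\cK(v)\asymp\Big\|v-\int v\Big\|^2,\qquad|\cK(v+w)-\cK(v)|\le C(\|v\|+\|w\|)\|w\|.\tag{3.12}
\]

\hd{Assertion 3.3.} \emph{Let $0<\delta=O(1)$ and $\sigma=n\delta^2/N^2$. The following hold uniformly over positive vectors $Y$.}

(a) \emph{If $\varphi\in C^2(\mathbb T)$ and $\max(|\varphi'|+|\varphi''|)=O(\delta)$, then}
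\[
R(Y^\varphi)-R(Y)=\frac n{24N^2}\big(2\langle\varphi',u'\rangle+\|\varphi'\|^2\big)+o(\cE+\sigma).
\]

(b) \emph{If $\cE=O(\sigma)$, then $\|u'\|=O(\delta)$ and $V=n\cK(u)+o(n\delta^2)$.}

\hd{Proof.} (a) Let $x_{k,a}$ be $\varphi((k+a)/n)$ minus its mean over $a$. Then
\[
R(Y^\varphi)-R(Y)=\sum_k\log\sum_a\pi_{k,a}e^{x_{k,a}}.
\]
The difference $x_{k,a}-\varphi'(k/n)\tau_a/N$ has mean zero in $a$ and increments $O(\delta/(mN^2))$. Expand the logarithm to second order and apply (3.10) to this difference and to $\tau_a^2$. The $k$th term becomes
\[
\frac{\varphi'(k/n)b_k}N+\frac{\varphi'(k/n)^2}{24N^2}+O\Big(\frac{\delta e_k}{N^2}+\frac{\delta^2}{N^2}\Big(\frac1m+\frac1N\Big)\Big).
\]
Sum over $k$. Since $\delta N^{-2}\sum e_k\le N^{-1}\sqrt{\sigma\cE}$ and $\langle\varphi',\beta\rangle=\langle\varphi',u'\rangle$, we obtain (a).

(b) The bound on $u'$ follows from (3.11). We claim that $\max_ke_k\to0$. Since $\cE=o(m)$, for each $k$ there are $k_1\in(k-m/3,k]$ and $k_2\in[k,k+m/3)$ with $e_{k_1},e_{k_2}=o(1)$. By monotonicity of partial sums, every subinterval $A$ of $W_{k_i}$ has sum $(|A|/m+o(1))Z_{k_i}$. The two windows share at least $m/3$ indices, so $Z_{k_1}/Z_{k_2}\to1$. They cover $W_k$, and the claim follows.

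Put $\tilde Z_k=6(m^2-1)^{-1}\sum_{a=0}^{m-1}a(m-a)Y_{k+a}$. By (3.10), $\tilde Z_k=Z_k(1+O(e_k))$. Direct subtraction gives
\[
\tilde Z_k-\tilde Z_{k-1}=\frac{12m}{m^2-1}Z_kb_k .
\]
Hence $\log\tilde Z_k-\log\tilde Z_{k-1}=(1+o(1))\beta(k/n)/n$, uniformly in $k$. Summing around the circle shows that $\int\beta=o(\delta)$. Summing up to $k$ then gives
\[
\log Z_k=\text{const}+u(k/n)+o(\delta)+O(e_k).
\]
As $\av e_k^2=O(\delta^2/N^2)$, the function $z$ in (3.1) is, up to a constant, bounded and within $o(\delta)$ of $u$ in $L^2$. Now apply (3.12). \qed

\hd{Proof of Theorem 2.1.} Put $\delta^2=x/n$, $\sigma=x/N^2$ and $J_n=nJ(\delta^2)/(24N^2)$. By (2.4), $J_n=O(\sigma)$. Passing to subsequences, we may assume that either $\sigma=o(N)$ or $N=O(\sigma)$.

We need a finite approximation. Given $C_2$ and $\varepsilon\in(0,1/4)$, there is a finite set $\Phi$ of trigonometric polynomials with mean zero, not depending on $n$, with the following property. Whenever $\|v'\|\le C_2\delta$, some $\varphi\in\delta\Phi$ satisfies
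\[
|\cK(\varphi)-\cK(v)|\le\varepsilon\delta^2,\qquad\big|\langle\varphi',v'\rangle-\|\varphi'\|^2\big|\le\varepsilon\delta^2 .\tag{3.13}
\]
Indeed, we may take $\int v=0$. The Fourier sum $v_q$ of degree $q$ satisfies $\max|v-v_q|\le C\delta/\sqrt q$ and $\langle v_q',v'\rangle=\|v_q'\|^2$. Take $q$ large, approximate $v_q/\delta$ by a point of a finite net, and use (3.12).

\emph{Upper bound.} We have $P_0(V\ge x)\le e^{-x}\nu(V\ge x)$. If $\sigma=o(N)$, Assertion 3.2(a) suffices. Let $N=O(\sigma)$. By Assertion 3.1, $\nu(\cE>C_3\sigma)\le e^{-J_n}$ for a large constant $C_3$. On the event $\{V\ge x,\ \cE\le C_3\sigma\}$, Assertion 3.3(b) gives $\cK(u)\ge(1-o(1))\delta^2$. Divide this event into finitely many parts $\Omega_\varphi$, according to the polynomial chosen in (3.13) for $v=u$. If $\Omega_\varphi$ is nonempty, then $\|\varphi'\|^2\ge(1-2\varepsilon)^2J(\delta^2)$ by (2.4). By Assertion 3.3(a), on $\Omega_\varphi$ we have
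\[
R(Y)-R(Y^{-\varphi})=\frac n{24N^2}\big(2\langle\varphi',u'\rangle-\|\varphi'\|^2\big)+o(\sigma)\ge J_n-C\varepsilon\sigma .
\]
Formula (3.9), applied to $-\varphi$ and the whole space, gives $\nu(\Omega_\varphi)\le e^{-J_n+C\varepsilon\sigma}Ee^V$. Sum over $\varphi$, use Assertion 3.2(a), and let $\varepsilon\to0$.

\emph{Lower bound.} Apply (3.13) to a near minimizer for $J(\delta^2)$. This gives $\varphi\in\delta\Phi$ with $\cK(\varphi)\ge(1-\varepsilon)\delta^2$ and $\|\varphi'\|^2\le J(\delta^2)+3\varepsilon\delta^2$. Let $\Omega_0$ be the event in Assertion 3.2(b). Take $Y\in\Omega_0$ and $0\le t\le1+2\varepsilon$.

We first check that $nN^{-2}\langle\varphi',u'\rangle=o(N+\sigma)$. If $\sigma=o(N)$, the left side is $O(\sqrt{\sigma N})$ by (3.11). If $N=O(\sigma)$, Assertion 3.3(b) applies, and $V=o(x)$ implies $\|u\|=o(\delta)$ by (3.12). Then $\langle\varphi',u'\rangle=-\langle\varphi'',u\rangle=o(\delta^2)$. In both cases Assertion 3.3(a) yields
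\[
R(Y^{t\varphi})-R(Y)\le J_n+C\varepsilon\sigma+o(N+\sigma).\tag{3.14}
\]

Next let $V(t)=V(Y^{t\varphi})$, and let $y_k(t)$ be the ratio $\bar Y_{W_k}/\bar Y$ computed for $Y^{t\varphi}$. Let $\chi_k(t)=t\varphi(k/n)+O(\delta/N)$ be the change in $\log Z_k$. By (3.1),
\[
V(t)=V(0)+n\big(\log\av y_k(0)e^{\chi_k(t)}-\av\chi_k(t)\big),\qquad V'(t)=\sum_k(y_k(t)-1)\chi_k'(t).
\]
We have $\av y_k(t)=1$, and Pinsker's inequality gives $\av|y_k(t)-1|\le\sqrt{2V(t)/n}$. At $t=0$ this is $o(\delta)$, so $\av y_k(0)e^{\chi_k}=\av e^{\chi_k}+o(\delta^2)$. Together with (3.12), this gives $V(t)=n\cK(t\varphi)+o(x)$. Since $|\chi_k'|\le\max|\varphi|$, it follows that $V'(t)=O(x)$.

Now $V(0)=o(x)$, while $V(1+2\varepsilon)\ge((1+2\varepsilon)(1-\varepsilon)-o(1))x>x+1$. Hence the set of $t$ with $x\le V(t)\le x+1$ has measure at least $c/x$. Integrating (3.9) for $t\varphi$ over $t$ and using (3.14), we get
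\[
\nu(x\le V\le x+1)\ge\frac cx\,\nu(\Omega_0)\exp\{-J_n-C\varepsilon\sigma-o(N+\sigma)\}.
\]
The probability $P_0(V\ge x)$ is at least $e^{-x-1}$ times the left side. Also $\log x=o(N+\sigma)$, because $N+\sigma\ge x^{1/3}$. Apply Assertion 3.2(b) and let $\varepsilon\to0$. \qed

\hd{Proof of Theorem 2.2.} Write $\varphi,K,I$ for $\varphi_f,K(f),I(f)$. In both parts $\varphi$ is uniformly bounded. Let $U_k=F(X_k)$, extended circularly, and $S_k=U_{k+m}-U_k$. Put
\[
\Psi(v,h)=\log\Big(\frac1h\int_v^{v+h}e^\varphi\Big),\qquad T_n=n\int_0^1\big(\Psi(v,1/N)-\varphi(v)\big)dv.
\]
Then $D_{k,m}=S_ke^{\Psi(U_k,S_k)}$. The variables $H(\bar Y_{W_k})$ are $m$-dependent, with mean $(1+o(1))/(2m)$ and variance $O(m^{-2})$. So (3.1) gives $-\sum\log(NS_k)=N/2+o_P(N)$, and
\[
\Lambda_n-M_{n,m}=-\frac N2+\sum_{k=1}^{n-1}\big(\Psi(U_k,1/N)-\varphi(U_k)\big)+\Xi+o_P(N),\tag{3.15}
\]
where $\Xi=\sum_{k=1}^{n-1}(\Psi(U_k,S_k)-\Psi(U_k,1/N))$. In terms of the unordered sample, the sum in (3.15) has independent identically distributed terms. Its mean is $T_n+O(1)$.

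1. That sum has variance $O(nI/N^2)$. We show that $\Xi=o_P(\sqrt{mI})$; this suffices because $2\sqrt{mI}\le N+nI/N^2$. Set
\[
\mu(v)=\sup_{h>0}\frac1h\int_v^{v+h}|\varphi'|+\Big(N\int_v^{v+2/N}\varphi'^2\Big)^{1/2}.
\]
The Hardy--Littlewood maximal inequality gives $E\sum_{k=1}^{n-1}\mu(U_k)^2\le CnI$. From $\partial_h\Psi=(e^{\varphi(v+h)-\Psi}-1)/h$ we obtain
\[
|\partial_h\Psi(v,h)|\le C\mu(v),\qquad|\partial_h\Psi(v,h)-\partial_h\Psi(v,1/N)|\le C\mu(v)|Nh-1|^{1/2}.
\]
For $|Nh-1|>1/2$ the second bound follows from the first. Otherwise it uses the Cauchy--Schwarz inequality for $\varphi(v+h)-\varphi(v+1/N)$. Put $a(v)=\partial_h\Psi(v,1/N)$. Since $E|NS_k-1|^3=O(m^{-3/2})$, another application of Cauchy--Schwarz gives
\[
\Xi=\sum_{k=1}^{n-1}a(U_k)(S_k-1/N)+O_P(m^{1/4}\sqrt I).
\]

For $k\le n-m$, given $U_1,\dots,U_k$, the variable $S_k$ has mean $\bar S_k=m(1-U_k)/(n-k)$ and variance at most $\bar S_k^2/m$. For $k>n-m$ put $\bar S_k=S_k$. The beta variances give $\sum E(\bar S_k-1/N)^2\le CN^{-2}\log N$. Therefore
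\[
\sum a(U_k)(\bar S_k-1/N)=O_P\big((mI\log N/N)^{1/2}\big).
\]
The ratios $(1-U_k)/(n-k)$ are means of exchangeable spacings and form a martingale. So $\max_{k\le n-m}N\bar S_k\le t$ with probability at least $1-1/t$. Multiply $a(U_k)(S_k-\bar S_k)$ by $\mathbf 1\{N\bar S_k\le t\}$. Within each residue class modulo $m$ the resulting terms are martingale differences. Their total over all classes thus has second moment at most $m\cdot t^2(mN^2)^{-1}\cdot CnI=Ct^2mI/N$. This proves the bound on $\Xi$, and
\[
\Lambda_n-M_{n,m}=T_n-N/2+o_P(N+nK/N^2).\tag{3.16}
\]

The oscillation of $\varphi$ on intervals of length $1/N$ tends to zero uniformly. Hence $T_n$ is asymptotic to $n/2$ times the integral over $v$ of the variance of $\varphi$ on $[v,v+1/N]$. In terms of the Fourier coefficients of $\varphi$,
\[
T_n\sim\frac n2\sum_{j\ne0}|\hat\varphi_j|^2\Big(1-\frac{\sin^2(\pi j/N)}{(\pi j/N)^2}\Big)\le\frac{nI}{24N^2}.
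\]
The inequality is an asymptotic equality under the compactness condition. Since $\Lambda_n=nK(1+o_P(1))$ and $N=o(nK)$, also $M_{n,m}=nK(1+o_P(1))$. Theorem 2.1 holds for all admissible sequences $x$, hence uniformly for $nK/2\le x\le2nK$. Applying it at $x=M_{n,m}$, with (2.4) and (3.16), gives
\[
\cL_{n,m}=\kappa N+T_n-\frac{nJ(K)}{24N^2}+o_P(N+nK/N^2).
\]
This proves part 1.

2. The sum in (3.15) now has variance $O(m)$. We have $|\partial_h\Psi|\le C/h$ always, and $|\partial_h\Psi|\le C$ if $[v,v+h]$ contains no jump. Only $O_P(m)$ of the intervals $[U_k,U_k+\max(S_k,1/N)]$ contain a jump. Since $E\log^4(NS_k)=O(m^{-2})$, H\"older's inequality gives
\[
\Xi=O_P\big(\sqrt m+m^{3/4}(n/m^2)^{1/4}\big)=o_P(N+m).
\]
Further, $T_n\sim m\gamma(f)$, because
\[
\int_0^1\big(\log(1-s+se^\rho)-s\rho\big)ds=\frac\rho2\coth\frac\rho2-1 .
\]
Apply Theorem 2.1 as before. The term containing $J$ is $O(m^2/n)=o(m)$. \qed

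\hd{Proof of Theorem 2.3.} Part 1 follows from (2.5), which applies to every sequence in $\mathcal F$, and from $\Delta(f)\le\Delta_0$.

For part 2 we adapt the redundancy lower bound of universal coding (cf.\ Rissanen (1984)). The Gaussian prior is chosen by water-filling, as in Shannon (1949) and Pinsker (1980). Fix a small $\eta>0$. By (3.13) and scaling, there is a regular $f_0$ with smooth $\varphi_0=\varphi_{f_0}$, $K(f_0)>K_0$ and $I(f_0)<J(K_0)+\eta$. Let $F_0$ be its distribution function. Put
\[
q=\Big(\frac{3n(\Delta_0-2\eta)}{16\pi^2}\Big)^{1/3}.
\]
Let $h_i$ run over $\sqrt2\cos2\pi jv$ and $\sqrt2\sin2\pi jv$, $1\le j<q$. Define $\sigma_i$ by $1+n\sigma_i^2=q^2/j^2$. Under the prior $\Pi$, let $w=\sum\theta_ih_i$, where $\theta_i=\sigma_i\xi_i$ and the $\xi_i$ are independent standard normal.

In probability, $\|w'\|^2\to\Delta_0-2\eta$ and $\|w\|\to0$, so $\max|w|\to0$. When $\max|w|<1$, the function $f_\theta=f_0\cdot(1+w\circ F_0)$ is a regular density. We have $K(f_\theta)=K(f_0)+o_P(1)$ and
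\[
I(f_\theta)=\int\Big(\frac{w'}{1+w}-\varphi_0'\Big)^2\frac{dv}{1+w}=I(f_0)+\|w'\|^2+o_P(1),
\]
where the cross term is integrated by parts. So there are sets $\Theta_n$ with $\Pi(\Theta_n)\to1$ on which $f_\theta\in\mathcal F$ and $\max|w|=o(1)$.

Let $\hat\theta_i=\av_kh_i(F_0(X_k))$. Let $\varrho$ be the product over $i$ of the ratios of the $\mathcal N(\theta_i,1/n)$ and $\mathcal N(0,\sigma_i^2+1/n)$ densities at $\hat\theta_i$. Then $\int\varrho\,d\Pi=1$ for every sample. With $\xi_i'=\sqrt n(\hat\theta_i-\theta_i)$ and $\alpha_i=n\sigma_i^2/(1+n\sigma_i^2)$,
\[
2\log\varrho=\sum_i\log(1+n\sigma_i^2)+\sum_i\Big(\alpha_i(\xi_i^2-\xi_i'^2)+2\sqrt{\alpha_i(1-\alpha_i)}\,\xi_i\xi_i'\Big).
\]
The first sum is asymptotic to $4q$. Given $\theta\in\Theta_n$, the vector $\xi'$ is a normalized sum of independent centred vectors. Each has squared length $O(q)$ and covariance matrix at most twice the identity, and $E\xi_i'^2=1+o(1)$ uniformly. Thus $\sum\alpha_i\xi_i'^2$ has conditional variance $O(q+q^2/n)$. The sum of the cross terms is centred, with conditional variance $O(\sum\xi_i^2)$. Hence the second sum is $o_P(q)$, and $\log\varrho=(2+o_P(1))q$.

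On $\mathcal F$ we have $\Lambda_n\le Cn$. Change the measure to $P_0$ and apply Jensen's inequality in $\theta$. This gives
\[
\int_{\Theta_n}P_{f_\theta}\{\cL(p_n)\le\log\varrho-t\}\,d\Pi\le E_0\int\min\Big(e^{Cn},\frac{e^{-t}\varrho}{p_n}\Big)d\Pi\le E_0\min\Big(e^{Cn},\frac{e^{-t}}{p_n}\Big).
\]
By (2.2), the right side tends to zero for $t=2\log n$. Since $2q=c_0(n(\Delta_0-2\eta))^{1/3}$ and $\eta$ is arbitrary, part 2 follows.

Finally, $s_2,\dots,s_5$ equal $\frac23,\frac{11}{20},\frac{151}{315},\frac{15619}{36288}$. The inequality $\sin x/x\le e^{-x^2/6}$ on $[0,\pi]$ gives $s_j\le(3/(\pi j))^{1/2}+\pi^{-2j}$ for $j\ge6$. Hence $\kappa<0.778$, and $(c_1/c_0)^3=3\pi^2\kappa^2/16<1.121<1.04^3$. \qed

\hd{Proof of Theorem 2.4.} 1. Under $H_0$, the statistic $M^*_{n,m}$ is $Q$ for a partition into $N$ equal cells. Use the coordinates $z_j=\log(\bar Y_{A_j}/\bar Y_{A_1})$, $2\le j\le N$. By (3.2), their density is at least $C^{-N}m^{(N-1)/2}e^{-Q}$. Let $x\asymp n$. On a cube $\max|z_j|\le\eta$, with small fixed $\eta$, we have $Q<x$. Add $t$ to the last $\lfloor N/2\rfloor$ coordinates. Then $Q$ changes at a rate at most $n$, and it exceeds $x+1$ at some $t\le C$. So the set $\{x\le Q\le x+1\}$ has volume at least $c\eta^{N-1}/n$, and
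\[
\log P_0(M^*_{n,m}\ge x)\ge-x+(1-o(1))\tfrac12N\log m .\tag{3.17}
\]

Under $P_f$, use the notation of the proof of Theorem 2.2. Let $\bar\varphi_j$ be the mean of $\varphi$ on $[U_{jm},U_{(j+1)m}]$. Given the end points of these intervals, the other sample points are independent and uniform inside them. Hence $\Lambda_n=-m\sum\bar\varphi_j+O_P(1+\sqrt{m/N})$, and
\[
\Lambda_n-M^*_{n,m}=m\sum_j\big(\Psi(U_{jm},S_{jm})-\bar\varphi_j\big)+O_P\big(N+\sqrt{m/N}\big).
\]
The $j$th summand is $S_{jm}^2(\varphi'(U_{jm})^2+o_P(1))/24$, uniformly in $j$. Since $\sum_jS_{jm}|NS_{jm}-1|=o_P(1)$, the main term is $(I+o_P(1))m/(24N)$. Together with (3.17), this proves the first inequality. For the second, the term $N\log m$ alone suffices when $m\le n^{2/3-\varepsilon}$. Otherwise use $\log m\ge(2/3-\varepsilon)\log n$, minimize over $N$, and let $\varepsilon\to0$.

2. Divide the statistic by its number of terms. Since $NS_k\to1$ in every mean, the result converges under $P_f$ to $\int\psi_d(e^\varphi)$. Let $0<K'<K$. Under $H_0$, the whole sample lies in $[0,e^{-K'}]$ with probability $e^{-(n-1)K'}$. Condition on this event. A proportion $1/N$ of the spacings cover the empty interval, and the others are $e^{-K'}$ times uniform spacings.

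If $d\ge0$, the normalized statistic tends to infinity, because $\psi_d(cN)/N\to\infty$ and $\psi_d$ is bounded below. If $-1<d<0$, it tends to $\psi_d(e^{-K'})$. In this case $s\mapsto\psi_d(e^s)$ is strictly concave, so $\int\psi_d(e^\varphi)<\psi_d(e^{-K})$. Hence, for $K'$ close to $K$, the conditional limit exceeds $\int\psi_d(e^\varphi)$ in both cases. With $P_f$-probability tending to one, the $p$-value is then at least $\frac12e^{-nK'}$, and the loss is at least $n(K-K')/2$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Cressie, N. (1976). On the logarithms of high-order spacings. \emph{Biometrika} 63, 343--355.

Cressie, N. (1979). An optimal statistic based on higher order gaps. \emph{Biometrika} 66, 619--627.

Del Pino, G.E. (1979). On the asymptotic distribution of $k$-spacings with applications to goodness-of-fit tests. \emph{Ann. Statist.} 7, 1058--1065.

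Hall, P. (1986). On powerful distributional tests based on sample spacings. \emph{J. Multivariate Anal.} 19, 201--224.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Jammalamadaka, S.R., Zhou, X. and Tiwari, R.C. (1989). Asymptotic efficiencies of spacings tests for goodness of fit. \emph{Metrika} 36, 355--377.

Kallenberg, W.C.M. (1981). Bahadur deficiency of likelihood ratio tests in exponential families. \emph{J. Multivariate Anal.} 11, 506--531.

Mirakhmedov, S.M. (2006). The probability of large deviations for the sum functions of spacings. \emph{Int. J. Math. Math. Sci.} 2006, Article 58738.

Mirakhmedov, S.M. (2025). Asymptotic properties of goodness of fit tests based on higher order overlapping spacings. \emph{Statist. Probab. Lett.} 225, 110461; arXiv:2508.18965.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16, 120--133.

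Rissanen, J. (1984). Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory} 30, 629--636.

Shannon, C.E. (1949). Communication in the presence of noise. \emph{Proc. IRE} 37, 10--21.

Singh, R. and Misra, N. (2021). U-statistic based on overlapping sample spacings. arXiv:2110.10737.

Vasicek, O. (1976). A test for normality based on sample entropy. \emph{J. Roy. Statist. Soc. B} 38, 54--59.

Zhou, X. and Jammalamadaka, S.R. (1989). Bahadur efficiencies of spacings tests for goodness of fit. \emph{Ann. Inst. Statist. Math.} 41, 541--553.
\par}

\end{document}
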